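# CONVEX MULTILEVEL DYNAMIC OPTIMIZATION PROBLEMS: VALUE FUNCTIONS AND THE NONEXISTENCE OF EXACT BOREL MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimistic open-loop $k$-level problems with linear dynamics, box constraints on the controls, convex quadratic costs and constant rational coefficients. We show that their bounded value functions are exactly the bounded functions whose strict epigraph lies in the class $\Sigma^1_{k-1}$ of the analytical hierarchy. If each cost is strictly convex in the player's own control and $k\ge3$, the class is $\Sigma^1_{k-2}$. We construct a convex bilevel problem, and a strictly convex trilevel problem whose followers have unique replies, for which no Borel multiplier rule is both necessary for global optimality and sufficient for local optimality. We also obtain a convex four-level problem whose optimal value is 1 if every real number is constructible, and 0 otherwise.

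*Key Words and Phrases:* multilevel dynamic optimization, linear-quadratic Stackelberg games, value functions, necessary and sufficient conditions, analytical hierarchy.

## 1. Introduction

We study a multilevel dynamic optimization problem $(MDOP)$ in which $k\ge2$ players announce measurable controls $u_1,\dots,u_k$, in this order. The state satisfies

$$\dot x(t)=Ax(t)+\sum_{i=1}^kB_iu_i(t)+b_0\quad a.e.,\qquad x(0)=(\xi,0),\tag{1.1}$$

where $\xi\in[0,1]^d$ is given. Write $u=(u_1,\dots,u_k)$. Player $i$ faces the problem

$$\begin{array}{lll}P_i[\xi,u_1,\dots,u_{i-1}]:&\text{Minimize:}&J_i(\xi,u)=\int_0^1L_i(x(t),u(t))\,dt\quad\text{over }(u_i,\dots,u_k)\\ &\text{subject to:}&(1.1),\quad u_i(t)\in U_i\quad a.e.,\\ &&(u_{i+1},\dots,u_k)\text{ solves }P_{i+1}[\xi,u_1,\dots,u_i],\end{array}$$

the last constraint being absent for $i=k$. The data always satisfy

$$(D):\quad\begin{array}{l}A,\ B_i,\ b_0\text{ are constant and rational,}\\ U_i\text{ is a product of compact intervals with rational endpoints,}\\ L_i\text{ is a convex polynomial in }(x,u)\text{ of degree at most 2, with rational coefficients.}\end{array}$$

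We call such a problem *convex*. We call it *strictly convex* if, in addition, each $L_i$ is strictly convex in $u_i$. There are no state or endpoint constraints.

A solution of $P_i$ is a *reply* of player $i$. A process $(\xi,u)$ is *admissible* if $(u_2,\dots,u_k)$ is a reply of player 2, and *optimal* if $u$ solves $P_1[\xi]$. An admissible process is *locally optimal* if it minimizes $J_1$ among the admissible processes with the same $\xi$ and with controls in some $L^1$ neighborhood of $u$. The *value function* $V(\xi)$ is the infimum in $P_1[\xi]$.

The problem is *solvable* if every $P_i[\xi,u_1,\dots,u_{i-1}]$, $1\le i\le k$, has a solution. It is *tie-free* if all solutions of any such $P_i$ give the same values to $J_1,\dots,J_{i-1}$. Our formulation is the optimistic one, but in a solvable tie-free problem every rule for breaking ties gives the same $V$.

Under $(D)$, the trilevel problem $(TDOP)$ of Shao (1999) is the case $k=3$ in which the cost of player 2 is unaffected by $u_3$. Shao gives each player a separate state, and one passes between the two forms by stacking or copying states. A bilevel problem is a $(TDOP)$ with an idle third player.

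Necessary conditions for bilevel dynamic problems were obtained by Ye (1995, 1997); see Mehlitz and Wachsmuth (2020) for later work. Shao (1999) derived necessary conditions for $(TDOP)$ and remarked that they extend to $k$ levels. He proved that their normal form is sufficient for linear dynamics and convex costs, provided that the followers' integrands are also *concave* in the state and the preceding controls. One would like conditions that are necessary and sufficient under convexity alone. For one player the maximum principle is such a condition, and Vinter (1993) gave one even for nonlinear systems with convex velocity sets.

For static problems the effect of adding levels is well understood. Jeroslow (1985) proved that $k$-level linear programming is $\Sigma^p_{k-1}$-hard, and Sugishita and Carvalho (2026) proved the matching upper bound. Static problems with polynomial data have semialgebraic value functions, and Bolte et al. (2024) showed that two levels already produce all of these. In control theory there are undecidability results, such as that of Bondar and Pechen (2020). Non-Borel value functions are known in dynamic programming with general Borel data (Bertsekas and Shreve (1978)). In contrast, the data $(D)$ are convex and consist of finitely many rational numbers.

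Our main result, Theorem 3.1, determines all bounded value functions of $(MDOP)$. It is a continuous-time counterpart of Jeroslow's theorem, with the analytical hierarchy in place of the polynomial hierarchy. In Section 4 we show that the desired optimality conditions do not exist, if they are to be expressed by a Borel relation between the process and its multipliers. The table gives numbers of levels at which we exhibit each phenomenon.

| Phenomenon | Convex | Strictly convex |
|---|---|---|
| $V$ is not Borel, and no exact Borel multiplier rule exists | 2, and $(TDOP)$ | 3 |
| Lebesgue measurability of $V$ is independent of ZFC | 3 | 4 |
| The optimal value can be changed by forcing | 4 | 5 |

All these examples are solvable, and the strictly convex ones are tie-free. They are special and of high dimension, and we make no claim about generic data.

We use the effective hierarchies as in Moschovakis (2009), Chapters 3 and 4. Let $\mathcal N$ be the set of binary sequences $\beta=(\beta_0,\beta_1,\dots)$ with infinitely many ones. It is a copy of the Baire space. A subset of $\mathcal N^e$ is $\Pi^0_1$ if its complement is the union of a computably enumerable family of cylinders. In cubes and in the control spaces one uses rational balls instead.

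*Arithmetical* sets arise from $\Pi^0_1$ sets by complements and quantifiers over the integers. Their projections along $\mathcal N$ are the $\Sigma^1_1$ sets. Complements of $\Sigma^1_n$ sets are $\Pi^1_n$, projections of $\Pi^1_n$ sets are $\Sigma^1_{n+1}$, and $\Delta^1_1=\Sigma^1_1\cap\Pi^1_1$. We need the following standard facts.

**(F1)** $\Sigma^1_n$ is closed under finite unions and intersections, computable substitutions, integer quantifiers, and existential quantifiers over computable Polish spaces.

**(F2)** Every arithmetical subset of $\mathcal N^e$ is the one-to-one projection of a $\Pi^0_1$ subset of $\mathcal N^{e+1}$.

**(F3)** Every $\Sigma^1_n$ subset of $[0,1]^e$ is the projection of a subset of $[0,1]^{e+1}$ which is $\Pi^1_{n-1}$ if $n\ge2$, and arithmetical if $n=1$.

**(F4)** There is a $\Sigma^1_1$ subset of $[0,1]$ whose complement is not analytic. There is a $\Sigma^1_1$ subset of $[0,1]^3$ whose sections are all the analytic subsets of $[0,1]^2$.

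We write $y^+=\max(y,0)$ and $y^-=(-y)^+$. All affine functions below have rational coefficients. We freely use time as a state, and we allow states with nonzero rational initial values, since a translation restores the form (1.1).

## 2. Single-Level Problems

In this section we construct the problems which will be assigned to the last two players.

### 2.1. Polyhedral systems

A *polyhedral system* consists of distinct integer vectors $v_1,\dots,v_I$ and sets $K_1,\dots,K_I$, each a finite union of closed rational polyhedra. A *trajectory* is a Lipschitz arc $q$ on $[0,1]$ with $q(0)=0$ such that, for almost every $t$, there is an $i$ with

$$\dot q(t)=v_i,\qquad(t,q(t))\in K_i.$$

Put $\operatorname{val}(\beta)=\sum_{j\ge0}(1-\beta_j)2^{-j}$. This is a computable bijection from $\mathcal N$ onto $[0,2)$ with Borel inverse. We apply it to tuples coordinatewise.

**THEOREM 2.1.** *Let $P\subset\mathcal N^e$ be $\Pi^0_1$. There are a polyhedral system, an affine map $\pi$, and a bijection $\beta\mapsto q_\beta$ from $P$ onto the set of trajectories, continuous for the $W^{1,1}$ norm, such that $\pi q_\beta(1)=\operatorname{val}(\beta)$.*

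The proof is postponed to Section 5. We call the coordinates $\pi_jq(1)$ the *outputs* of the system.

A *test* is a nonnegative function of the form $N=\sum_jc_j\ell_j^+$, where the sum is finite, the $\ell_j$ are affine, and the $c_j$ are rational numbers of either sign. A control is *valid* for $N$ if $N$ vanishes almost everywhere along it.

**LEMMA 2.2.** *Given a polyhedral system, there are a box $U$, states $(q,s)$ with fixed rational initial values whose derivatives are rational linear functions of a control $u\in U$, and a test $N(t,q,s,u)$, with the following properties. The map $u\mapsto q$ is a bijection from the valid controls onto the trajectories. Its inverse is continuous from $W^{1,1}$ to $L^1$. All components of a valid control take integer values almost everywhere.*

PROOF. Discard the empty $K_i$. Each remaining $K_i$ is the zero set of a nonnegative function $\delta_i(t,q)$ obtained from affine functions by taking maxima and minima. Since $\max(a,b)=a+(b-a)^+$, there is a finite list of equations

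$$s_l=\lambda_l(t,q,s_1,\dots,s_{l-1})^+,\qquad\lambda_l\text{ affine},\tag{2.1}$$

under which every $\delta_i$ is an affine function of $(t,q,s)$.

Along a trajectory, (2.1) defines Lipschitz functions $s_l$ with fixed rational initial values. Almost everywhere, $\dot s_l$ is either $0$ or the derivative of $\lambda_l$. By induction on $l$, it lies in a finite set of rationals independent of the trajectory. Choose a positive integer $R$ such that all these values of $R\dot s_l$ are integers.

Let the control be $u=(\dot q,R\dot s,\chi_1,\dots,\chi_I)$, in a box that contains all the above velocities and allows $0\le\chi_i\le1$. The function

$$\nu(a,b)=|a|+|b|-|a-b|+a^-+b^-$$

is a test, and it vanishes exactly when $a,b\ge0$ and $ab=0$. Using the affine expressions for the $\delta_i$, set

$$N=\sum_l\nu(s_l,s_l-\lambda_l)+\sum_i\big(\nu(\chi_i,1-\chi_i)+\nu(\chi_i,\delta_i)\big)+\Big|1-\sum_i\chi_i\Big|+\Big|\dot q-\sum_i\chi_iv_i\Big|_1 .$$

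Then $N=0$ means that (2.1) holds and that, for some $i$, the vector $\chi$ is the $i$-th unit vector, $\dot q=v_i$ and $(t,q)\in K_i$. Hence valid controls correspond bijectively to trajectories and are integer valued.

The continuity follows because $\chi$ is a function of the finitely valued $\dot q$, and because $f\mapsto f^+$ is continuous on $W^{1,1}$. $\square$

Suppose that the system comes from Theorem 2.1, and let $\theta$ be another state of (1.1) or a rational constant. Let the integer $C$ bound the Lipschitz constant of $\pi_jq-\theta$ for all controls. We may add to $N$ the two terms

$$\big(\pm(\pi_jq-\theta)-C(1-t)\big)^+.$$

The result is again a test. Its valid controls are the previous ones for which $\pi_jq(1)=\theta(1)$. We then say that the $j$-th output is *linked* to $\theta$.

### 2.2. Two convex followers

Suppose that the controls of players $1,\dots,k-1$ and the states which they drive have been specified. The next lemma adds a convex follower who can reward these players when a test vanishes identically, but who can give no reward at all when it fails, however slightly.

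**LEMMA 2.3.** *Let $N$ be a test in these states and controls. One can add a player $k$ with data as in $(D)$, who drives only new states, and a linear integral functional $m$ of his control, such that he always has a reply and the following hold.*

*(i) If $\int_0^1N\,dt=0$, then $0\le m\le1$ for every reply, and $m=1$ for some reply. This reply can be chosen to depend continuously on $(\xi,u_1,\dots,u_{k-1})$.*

*(ii) If $\int_0^1N\,dt>0$, then $m=0$ for every reply.*

PROOF. Write $N=\sum c_j\ell_j^+$ and $\ell=(\ell_j)$. Let the integer $M$ bound all $|\ell_j|$ along all processes, and put $M'=1+M\sum|c_j|$. Player $k$ has controls

$$w_j\in[0,M],\qquad\mu\in[-4,4],\qquad\omega\in[0,1],\qquad\rho\in[0,M'],$$

and his problem is

$$\begin{array}{ll}\text{Minimize:}&\int_0^1\big(|w-\ell|^2+(\omega-\zeta)^2+(\omega+\rho+g)^2\big)\,dt\\ \text{subject to:}&\dot g=1+\sum c_jw_j,\quad g(0)=-1,\\ &\ddot\zeta=\mu,\quad\zeta(0)=\dot\zeta(0)=0.\end{array}$$

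Set $m=-\dot\zeta(1)=-\int_0^1\mu\,dt$.

Since $g\ge-M'$, minimization over $\rho$ turns the last term into $((\omega+g)^+)^2$. The cost is therefore at least

$$\Psi(w)=\int_0^1\big(|w-\ell|^2+(g^+)^2\big)\,dt,$$

and equality can be attained with $\mu=\omega=0$. The continuous, strictly convex functional $\Psi$ has a unique minimizer $\bar w$ among the controls $w$. Thus the replies are characterized by

$$w=\bar w,\qquad\omega=\zeta,\qquad(\omega+g)^+=g^+,\qquad\rho=(\omega+g)^-\qquad a.e.\tag{2.2}$$

(i) The control $w=\ell^+$ minimizes the first term of $\Psi$. It gives $g=t-1\le0$, so it equals $\bar w$. Now (2.2) yields $0\le\zeta\le1-t$, whence $0\le m\le1$. The choice $\zeta=\omega=t^2(1-t)$ gives a reply with $m=1$. In this reply only $w=\ell^+$ depends on the preceding players, and it does so continuously.

(ii) Let $g$ correspond to $\bar w$. Put $O=\{t\in(0,1):g(t)>0\}$ and $\tau=\sup O$, with $\tau=0$ if $O$ is empty. We claim that $\tau=1$.

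Suppose that $\tau<1$. The gradient of $\int(g^+)^2dt$ with respect to $w_j$ is the function $t\mapsto2c_j\int_t^1g^+$, which vanishes on $(\tau,1)$. The variational inequality for $\bar w$ then gives $\bar w=\ell^+$ on $(\tau,1)$, so that $\dot g=1+N$ there. If $O$ is empty, then $g(1)=\int_0^1N\,dt>0$, a contradiction. Otherwise $g(\tau)\ge0$, so $g>0$ on $(\tau,1)$, again a contradiction.

By (2.2), $\zeta$ vanishes on the open set $O$, and hence so does $\dot\zeta$. Since $\dot\zeta$ is continuous and $\sup O=1$, we get $m=0$. $\square$

In the strictly convex case a simpler follower is enough. Let $\Delta(y)$ denote the squared Euclidean distance from a vector $y$ to the integer lattice.

**LEMMA 2.4.** *For $i<k$ let $R_i=\Delta(u_i)+\sum_jc_{ij}\ell_j^+$, where the $c_{ij}$ are rational and the $\ell_j$ are affine in $(x,u_1,\dots,u_{k-1})$. There is a strictly convex $k$-level problem in which player $k$ does not affect the state, his reply is unique and continuous, and $L_i=R_i$ along this reply for all $i<k$. Its integrands have the form*

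$$L_i=|u_i|^2+(\text{affine function})\quad(i<k),\qquad L_k=|u_k-\ell(x,u_1,\dots,u_{k-1})|^2,\quad\ell\text{ affine}.\tag{2.3}$$

PROOF. For scalar $y$ we have $\Delta(y)-y^2=\min_{j\in\mathbb Z}(j^2-2jy)$. On a bounded interval this is a rational combination of positive parts of affine functions. After enlarging the list $\ell=(\ell_j)$, we may therefore write $R_i=|u_i|^2+\sum_jc'_{ij}\ell_j^+$.

Let the integer $M$ bound all $|\ell_j|$. Give player $k$ controls $w_j\in[0,M]$ and the integrand $|w-\ell|^2$. His only reply is $w=\ell^+$. Take $L_i=|u_i|^2+\sum_jc'_{ij}w_j$. $\square$

Affine terms are allowed in $R_i$, since $\ell=\ell^+-(-\ell)^+$. In particular, an output may be added to a cost, because it is the integral of an affine function of the controls.

## 3. Value Function

For $W:[0,1]^d\to\mathbb R$, put $\mathcal E(W)=\{(\xi,r):W(\xi)<r\}$.

**THEOREM 3.1.** *Let $W:[0,1]^d\to\mathbb R$ be bounded.*

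*(i) For $k\ge2$, $W$ is the value function of a convex $k$-level problem if and only if $\mathcal E(W)$ is $\Sigma^1_{k-1}$. The problem can be chosen solvable.*

*(ii) For $k\ge3$, $W$ is the value function of a strictly convex $k$-level problem if and only if $\mathcal E(W)$ is $\Sigma^1_{k-2}$. The problem can be chosen solvable, tie-free and of the form (2.3), with unique replies for the last two players.*

*(iii) $W$ is the value function of a convex $(TDOP)$ if and only if $\mathcal E(W)$ is $\Sigma^1_1$.*

Let $\mathcal U_i$ be the set of controls of player $i$, and $\mathcal U=\prod\mathcal U_i$. On these sets the $L^1$ and $L^2$ topologies agree. With the rational step functions as a dense subset, they are computable Polish spaces. The functionals $J_i$ are Lipschitz and computable on $[0,1]^d\times\mathcal U$.

**LEMMA 3.2.** *In a strictly convex problem, player $k$ has a unique reply $\varphi(p)$ to each $p=(\xi,u_1,\dots,u_{k-1})$. The map $\varphi$ is continuous, and for some $c>0$,*

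$$J_k(p,u_k)-J_k(p,\varphi(p))\ge c\,\|u_k-\varphi(p)\|_{L^2}^2\qquad\text{for all }p,\ u_k.\tag{3.1}$$

PROOF. Write the quadratic part of $L_k$ as $|D_0x+\sum D_iu_i|^2$. The matrix $D_k$ has a left inverse $D'$. The quadratic part of $J_k(p,\cdot)$ is $\|(D_k+D_0\mathcal K)u_k\|_{L^2}^2$, where $\mathcal K$ is a Volterra operator with continuous kernel. Since $I+D'D_0\mathcal K$ is invertible on $L^2$, this quadratic form is coercive. Existence, uniqueness and (3.1) follow.

Finally, (3.1) and the optimality of $\varphi(p')$ give

$$c\,\|\varphi(p')-\varphi(p)\|^2_{L^2}\le2\sup_{u_k}|J_k(p,u_k)-J_k(p',u_k)|,$$

so $\varphi$ is continuous. $\square$

PROOF OF THEOREM 3.1. *Necessity.* Let $S_i$ be the set of $(\xi,u)$ such that $(u_i,\dots,u_k)$ is a reply of player $i$. To check membership in $S_k$ it suffices to compare $u_k$ with rational step functions. Hence $S_k$ is $\Pi^0_1$.

For $i<k$, we have $(\xi,u)\in S_i$ exactly when $(\xi,u)\in S_{i+1}$ and there is no $u'$ with

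$$(\xi,u')\in S_{i+1},\qquad u'_j=u_j\quad(j<i),\qquad J_i(\xi,u')<J_i(\xi,u).$$

By (F1), $S_i$ is $\Pi^1_1$ if $S_{i+1}$ is $\Delta^1_1$, and $S_i$ is $\Pi^1_{n+1}$ if $S_{i+1}$ is $\Pi^1_n$. Moreover, $V(\xi)<r$ means that $J_1(\xi,u)<r$ for some $u$ with $(\xi,u)\in S_2$. This proves necessity in (i).

In the strictly convex case, Lemma 3.2 allows us to compare $u_{k-1}$ only with rational step functions $u'_{k-1}$. Each comparison may be required either for some reply or for all replies of player $k$ to $u'_{k-1}$, since there is exactly one. Thus $S_{k-1}$ is $\Delta^1_1$, and necessity in (ii) follows.

In $(TDOP)$, player 3 always has a reply, by convexity and weak compactness, and it does not affect $J_2$. Hence $S_2$ is $\Pi^0_1$, which gives necessity in (iii).

*Sufficiency.* Assertion (iii) follows from (i) with $k=2$. Let $\mathcal E(W)$ be $\Sigma^1_n$, and assume first that $0\le W\le1$. The set

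$$X_1=\{(\xi,r)\in[0,1]^{d+1}:W(\xi)\le r\}$$

is $\Sigma^1_n$ by (F1). By (F3) there are sets $X_i\subset[0,1]^{d+i}$, with $X_{n+1}$ arithmetical, such that

$$p\in X_i\iff(p,\eta_i)\notin X_{i+1}\text{ for some }\eta_i\in[0,1]\qquad(1\le i\le n).\tag{3.2}$$

Let $\Gamma$ be the graph of the indicator function of $X_{n+1}$. Apply (F2) to $\operatorname{val}^{-1}(\Gamma)$, and then apply Theorem 2.1 and Lemma 2.2. The valid controls correspond bijectively, through the first $d+n+2$ outputs, to the points $(\xi,r,\eta_1,\dots,\eta_n,\sigma)$ of $\Gamma$.

We say that a player *selects* a number if he has a control component with values in $[0,1]$, the primitive of this component is a state, and the number is the final value of that state. Every number in $[0,1]$ can be selected by a control with values in $\{0,1\}$. In both constructions below, player 1 selects $r$ in addition to his other task.

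*(a) The convex case, $k=n+1$.* Each player $i<n$ selects $\eta_i$. Player $n$ has the control of Lemma 2.2. The outputs corresponding to $\xi,r,\eta_1,\dots,\eta_{n-1}$ are linked to these states, and the output $\sigma$ is linked to $0$. By (3.2), a valid control exists exactly when $(\xi,r,\eta_1,\dots,\eta_{n-1})\in X_n$. Player $n+1$ is given by Lemma 2.3, and we put $\sigma_n=1-m$.

*(b) The strictly convex case, $k=n+2$.* Each player $i\le n$ selects $\eta_i$. Player $n+1$ has the control of Lemma 2.2, with outputs linked to $\xi,r,\eta_1,\dots,\eta_n$. His running cost is $N+\Delta(u_{n+1})$. Exactly one valid control exists. It has cost zero, and every other control has positive cost. It is therefore his unique choice, and its output $\sigma$ is the indicator of $X_{n+1}$ at $(\xi,r,\eta_1,\dots,\eta_n)$. We put $\sigma_n=\sigma$.

In both cases define $\sigma_i=1-\sigma_{i+1}$ for $i<n$, and take the costs

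$$J_1=r+\sigma_1,\qquad J_i=\sigma_i\quad(2\le i\le n).$$

In case (b), add $\int_0^1\Delta(u_i)\,dt$ to $J_i$ for $i\le n$, and use Lemma 2.4 to introduce player $n+2$.

We claim the following for $i=n,\dots,1$. Given $p=(\xi,r,\eta_1,\dots,\eta_{i-1})$, the least value of $\sigma_i$ available to player $i$ is attained, and it equals $0$ if $p\in X_i$ and $1$ otherwise. In case (b) it is attained with $\Delta(u_i)=0$.

For $i=n$ this follows from Lemma 2.3 in case (a), and from (3.2) in case (b). Suppose that it holds for some $i\ge2$. Then player $i$ has replies, and each of them gives $\sigma_i$ this least value. Along these replies $\sigma_{i-1}$ is the indicator of $X_i$ at $p$. Now (3.2) proves the claim for $i-1$.

It follows that player 1 has an optimal choice, and that

$$V(\xi)=\min_{0\le r\le1}\big(r+\mathbf 1_{\{W(\xi)>r\}}\big)=W(\xi).$$

So the problem is solvable. In case (b), the last two players have unique replies. For $2\le i\le n$, all replies of player $i$ give the same $\sigma_i$, hence the same $\sigma_j$ and $J_j$ for $j<i$. So the problem is tie-free.

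For general bounded $W$, write $W=aW'+b$ with $a>0$ and $b$ rational and $0\le W'\le1$. Use the construction for $W'$, with $a(r+\sigma_1)+b$ in place of $r+\sigma_1$. $\square$

**COROLLARY 3.3.** *(i) There are a convex $(TDOP)$ and a strictly convex trilevel problem, each with $d=2$, such that every function $[0,1]\to[0,1]$ with analytic strict epigraph equals $V(\cdot,\alpha)$ for some $\alpha\in[0,1]$. In particular $V$ is not Borel, so it is not an iterated pointwise limit of sequences of Borel functions.*

*(ii) Given the data and a rational $\xi$, deciding whether $V(\xi)<1/2$ is $\Sigma^1_{k-1}$-complete for convex problems with $k\ge2$. It is $\Sigma^1_{k-2}$-complete for strictly convex problems with $k\ge3$.*

PROOF. (i) Let $Y\subset[0,1]^3$ be the universal set in (F4). Apply Theorem 3.1 to

$$W(\xi,\alpha)=\inf\big(\{r:(\alpha,\xi,r)\in Y\}\cup\{1\}\big).$$

One of its sections is the indicator of the complement of a non-Borel analytic set.

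(ii) The proof of necessity above is uniform in the data. For hardness, let $H$ be a $\Sigma^1_n$-complete set of positive integers. Apply Theorem 3.1 to the function which is $0$ on $\{1/j:j\in H\}$ and $1$ elsewhere. $\square$

Restricting all controls to step functions on a fixed grid gives a semialgebraic value function. Hence, for the problems in (i), no sequence of such discretizations converges to the correct value for every initial state.

**COROLLARY 3.4.** *(i) There are a convex trilevel problem and a strictly convex four-level problem whose value functions are not Lebesgue measurable under the axiom of constructibility, but are measurable under Martin's axiom with the negation of the continuum hypothesis.*

*(ii) There are a convex four-level problem and a strictly convex five-level problem for which ZFC proves the following: the problem is solvable, and its optimal value is $1$ if every real number is constructible and $0$ otherwise.*

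*If ZFC is consistent, it therefore decides neither the measurability in (i) nor the value in (ii).*

PROOF. The representations (F2) and (F3) are obtained effectively from a defining formula, and so are the constructions of Sections 2 and 5. Thus a $\Sigma^1_n$ formula defining a set $X$ yields explicit rational data for which ZFC proves solvability and $V=1-\mathbf 1_X$.

We use the following results (see Jech (2003), Chapters 25 and 26). The set of constructible reals and its canonical well-ordering $<_L$ are $\Sigma^1_2$. Under the axiom of constructibility, $<_L$ is a nonmeasurable subset of $[0,1]^2$. Under Martin's axiom with the negation of the continuum hypothesis, every $\Sigma^1_2$ set is measurable.

For (i), take $X$ to be $<_L$ and $n=2$. For (ii), let $X$ be defined by the $\Sigma^1_3$ sentence "some real is not constructible", so that $X$ is either empty or all of $[0,1]$. This sentence is false in the constructible universe and true after adding a Cohen real. $\square$

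REMARK. With fewer levels than in (ii), the statement $V(\xi)<r$ for rational $\xi$ and $r$ is $\Sigma^1_2$. By Shoenfield's absoluteness theorem, forcing cannot change it. So the numbers in the last row of the table in Section 1 are the least possible.

## 4. Optimality Conditions

Fix a problem. A *Borel multiplier rule* consists of a standard Borel space $\Lambda$ and a Borel set $\mathcal M\subset[0,1]^d\times\mathcal U\times\Lambda$. A process $(\xi,u)$ *satisfies* the rule if $(\xi,u,\lambda)\in\mathcal M$ for some $\lambda\in\Lambda$. The rule is *exact* if every optimal process satisfies it and every admissible process satisfying it is locally optimal.

This notion is broad. The rule may be designed for the particular problem, and it need not be computable. A multiplier may consist of countably many numbers, absolutely continuous arcs, integrable functions, Radon measures and smooth functions of finitely many variables. Adjoint equations, transversality and maximum conditions, and Hamilton–Jacobi inequalities are Borel relations. So are inclusions in generalized gradients of locally Lipschitz functionals on $L^1$, as in Shao (1999). Multipliers ranging over a space such as $(L^\infty)^*$ are not covered.

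We shall exclude exact rules by showing that the set of optimal processes is too complicated. This way of ruling out a characterization is well known in other subjects; see for example Foreman, Rudolph and Weiss (2011).

**THEOREM 4.1.** *Let $X\subset[0,1]$ be $\Sigma^1_1$. In each of the classes*

*(a) convex bilevel problems, and hence convex $(TDOP)$,*

*(b) strictly convex trilevel problems of the form (2.3) in which both followers always have unique replies,*

*there is a solvable problem with $d=1$ and a Borel family of admissible processes $(\xi,u^\xi)$ with the following property. The process $(\xi,u^\xi)$ is optimal if $\xi\notin X$, and it is not locally optimal if $\xi\in X$.*

PROOF. By (F3) and a rescaling, $X$ is the projection of an arithmetical set $G\subset[0,1]\times(1/2,1]$. On $[0,1]^2$ define $f(\xi,\eta)=2^{-j}$ if $(\xi,2^j\eta)\in G$ for an integer $j\ge0$, which is then unique. Otherwise put $f(\xi,\eta)=0$. The graph of $f$ is arithmetical, and $0\le f(\xi,\eta)\le2\eta$.

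By (F2), choose a $\Pi^0_1$ set $P_0\subset\mathcal N^4$ which projects one-to-one onto

$$\operatorname{val}^{-1}\{(\xi,\eta,f(\xi,\eta)):\eta>0\}.$$

We modify $P_0$ so that it behaves continuously at $\eta=0$. Let $P$ consist of those $(\beta^1,\beta^2,\beta^3,\beta^4)\in\mathcal N^4$ which satisfy, for every $j\ge0$:

1. if $\beta^2$ begins with $1^{j+2}$, then $\beta^3$ begins with $1^j$;
2. if $\beta^2$ begins with $1^j$, then $\beta^4$ begins with $1^j$;
3. if $\beta^2$ begins with $1^j0$, then $(\beta^1,\beta^2,\beta^3,\gamma)\in P_0$, where $\gamma$ is $\beta^4$ with its first $j$ digits removed.

The set $P$ is $\Pi^0_1$. Condition 1 holds automatically on $P_0$, because $f\le2\eta$. When $\beta^2=111\cdots$, conditions 1 and 2 force $\beta^3=\beta^4=111\cdots$.

Consequently, for each $(\xi,\eta)\in[0,1]^2$ there is exactly one $\beta(\xi,\eta)\in P$ with $\operatorname{val}\beta^1=\xi$ and $\operatorname{val}\beta^2=\eta$. These are all the elements of $P$ with $\operatorname{val}\beta^1\le1$, and

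$$\operatorname{val}\beta^3=f(\xi,\eta),\qquad\beta(\xi,\eta)\to\beta(\xi,0)\quad\text{as }\eta\to0.$$

Apply Theorem 2.1 and Lemma 2.2 to $P$. Let $\sigma$ be the third output, and let $v(\xi,\eta)$ be the valid control corresponding to $\beta(\xi,\eta)$. Then $\xi\mapsto v(\xi,0)$ is Borel, and

$$v(\xi,\eta)\to v(\xi,0)\ \text{ in }L^1\quad\text{as }\eta\to0.\tag{4.1}$$

(a) Give player 1 the control of Lemma 2.2, with the first output linked to $\xi$. Let player 2 be given by Lemma 2.3. Put $J_1=-\sigma+C(1-m)$, where the integer $C$ bounds $|\sigma|$ for all controls. An invalid control forces $m=0$ and so has nonnegative cost. Let $u(\xi,\eta)$ consist of $v(\xi,\eta)$ and the continuous reply with $m=1$, which is the best reply for player 1.

(b) Let player 1 select $\eta$, with cost $-\sigma+\int_0^1\Delta(u_1)\,dt$. Give player 2 the control of Lemma 2.2, with the first two outputs linked to $\xi$ and $\eta$, and with running cost $N+\Delta(u_2)$. Let player 3 be given by Lemma 2.4. The unique choice of player 2 is $v(\xi,\eta)$. Let $u(\xi,\eta)$ consist of $u_1=\mathbf 1_{[0,\eta]}$ and the reply to it.

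In both cases $(\xi,u(\xi,\eta))$ is admissible and has cost $-f(\xi,\eta)$. The value is $V(\xi)=-\max_\eta f(\xi,\eta)=-\mathbf 1_X(\xi)$, and it is attained. Put $u^\xi=u(\xi,0)$. This is a Borel family with cost $0$, so it is optimal for $\xi\notin X$.

If $\xi\in X$, choose $\eta$ with $(\xi,\eta)\in G$. The controls $u(\xi,2^{-j}\eta)$ have cost $-2^{-j}<0$. By (4.1) and the continuity of the last player's reply, they converge to $u^\xi$ in $L^1$. Hence $(\xi,u^\xi)$ is not locally optimal. $\square$

**COROLLARY 4.2.** *Each of the classes (a) and (b) contains a solvable problem which has no exact Borel multiplier rule.*

PROOF. By (F4), choose $X$ in Theorem 4.1 so that its complement is not analytic. For any Borel multiplier rule, the set of $\xi$ for which $(\xi,u^\xi)$ satisfies the rule is the projection of a Borel set, hence analytic. For an exact rule this set would be $[0,1]\setminus X$. $\square$

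Thus convexity alone does not make the conditions of Shao (1999) both necessary and sufficient, and the same is true of any Borel replacement for them. In the strictly convex class, three levels are needed for this failure. Indeed, a standard penalty argument gives an exact rule for two levels.

**PROPOSITION 4.3.** *In a strictly convex bilevel problem, put $V_2(\xi,u_1)=\min_{u_2}J_2(\xi,u_1,u_2)$. An admissible process $(\xi,u)$ is optimal if and only if there are $\lambda_1,\lambda_2,\dots\ge0$ such that*

$$J_1(\xi,u)\le J_1(\xi,u')+\lambda_j\big(J_2(\xi,u')-V_2(\xi,u'_1)\big)+1/j\qquad\text{for all }u'\in\mathcal U,\ j\ge1.\tag{4.2}$$

*This is an exact Borel multiplier rule.*

PROOF. Sufficiency follows by taking $u'$ admissible. Conversely, let $(\xi,u)$ be optimal. Let $C$ be a Lipschitz constant of $J_1$ for the $L^2$ norm, and put $s=\|u_2'-\varphi(\xi,u_1')\|_{L^2}$. Then $J_1(\xi,u)\le J_1(\xi,u')+Cs$. With $\lambda_j=jC^2/(4c)$ we have $Cs\le\lambda_jcs^2+1/j$, so (3.1) gives (4.2). Finally, (4.2) defines a closed set, because $V_2$ is continuous. $\square$

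## 5. Proof of Theorem 2.1

We use four known ideas. The coding of machines by piecewise affine maps is due to Moore (1990) and to Koiran, Cosnard and Garzon (1994). Iteration by two clocked registers is used by Branicky (1995). The compression of an infinite computation into finite time appears in Asarin and Maler (1998) and Bournez (1999). The role of recurrence conditions in reaching $\Sigma^1_1$ is explained by Harel (1986). Here the recurrence will be enforced by an oscillating arc.

**LEMMA 5.1.** *Let $P\subset\mathcal N^e$ be $\Pi^0_1$. There are a cube $Q=[0,1]^{2e+3}$, a rational box $Q_0\subset Q$, a finite disjoint union $E\subset Q$ of closed rational boxes, and a map $T:E\to Q$ which is affine on each of these boxes, with the following property. There are $e$ marked coordinates such that the points $p\in Q_0$ satisfying*

$$T^jp\in E\text{ for all }j\ge0,\text{ and no marked coordinate of }T^jp\text{ is eventually zero}\tag{5.1}$$

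*are exactly the values of a continuous injection $\beta\mapsto p(\beta)$ defined on $P$. The marked coordinates of every $T^jp(\beta)$ are positive, and $\operatorname{val}(\beta)$ is an affine function of $p(\beta)$.*

PROOF. Fix a computable enumeration of cylinders whose union is the complement of $P$ in $\mathcal N^e$. Consider a deterministic machine with $e$ input stacks, holding binary sequences $\beta^1,\dots,\beta^e$, and two binary work stacks, initially filled with zeros. The work stacks simulate a Turing tape, and the input stacks are only popped.

In round $j$ the machine pops and stores one digit of each input. It then performs $j$ steps of the enumeration, and halts if the stored digits place the input in a listed cylinder. Every round takes finitely many steps. For $\beta\in\mathcal N^e$, the machine runs forever exactly when $\beta\in P$.

Code a stack with content $\alpha$ by the number $\sum_j2\alpha_j3^{-j-1}$, and code the control states by distinct rationals in $[0,1]$. For each input stack keep also the *companion* coordinate $\sum_j\alpha_j2^{-j-1}$. The marked coordinates are the codes of the input stacks.

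The set $E$ has one box for each nonhalting control state and each choice of top digits. A top digit $\varepsilon$ restricts the code to $[2\varepsilon/3,(2\varepsilon+1)/3]$ and the companion to $[\varepsilon/2,(\varepsilon+1)/2]$. These boxes are disjoint.

The map $T$ executes one instruction. Popping $\varepsilon$ acts by $y\mapsto3y-2\varepsilon$ on a code and by $y\mapsto2y-\varepsilon$ on its companion. Pushing $\varepsilon$ acts by $y\mapsto(y+2\varepsilon)/3$. Thus $T(E)\subset Q$. Let $Q_0$ consist of the points with the initial control state and zero work stacks, and let $p(\beta)$ code the initial configuration with input $\beta$.

Suppose that the orbit of $p\in Q_0$ stays in $E$. The boxes which it visits describe an infinite run of the machine on some binary input $\beta$. Such a run pops each input infinitely often. Since all coordinates remain in $[0,1]$ under the expanding pop maps, the popped digits determine the initial codes and companions. Hence $p=p(\beta)$.

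Along the orbit, the marked coordinates run through the codes of all tails of the $\beta^i$. They are always positive if $\beta\in\mathcal N^e$, and otherwise one of them is eventually zero. So (5.1) holds exactly for the points $p(\beta)$ with $\beta\in P$. Finally, $\operatorname{val}(\beta^i)$ is $2$ minus twice the initial companion. $\square$

**LEMMA 5.2.** *Let $h:[0,1]\to[0,\infty)$ have Lipschitz constant less than $M$. Consider Lipschitz pairs $(y,z)$ satisfying*

$$|y|+|z|=h,\qquad|\dot y|=M,\qquad z\dot y\ge0\quad a.e.,\qquad(y,z)(0)=(-h(0),0).\tag{5.2}$$

*If a solution exists, then $h>0$ almost everywhere. If $h>0$ on $[0,1)$, there is exactly one solution. In it, $y$ travels back and forth between $-h$ and $h$ with speed $M$, and $z=(\operatorname{sign}\dot y)(h-|y|)$.*

PROOF. Let $(y,z)$ be a solution. On $Z=\{z=0\}$ we have $|y|=h$, so $|\dot y|=|\dot h|<M$ almost everywhere on $Z$. Hence $Z$ is a null set. Since $Z$ contains $\{h=0\}$, the first assertion follows.

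Assume that $h>0$ on $[0,1)$, and let $(s,s')$ be a component of $\{z>0\}\cap(0,1)$. On this interval $\dot y=M$ and $|y|<h$. We have $y(s)=\pm h(s)$, and the plus sign is impossible because $y-h$ increases. So $y(s)=-h(s)$. If $s'<1$, then $y(s')=h(s')$ because $y+h$ increases, and hence $s'-s\ge h(s)/M$. The components of $\{z<0\}$ behave symmetrically.

Thus only finitely many components begin before any given time less than $1$. Since $Z$ is null, they follow one another without gaps, starting at $0$. This forces the stated form. Conversely, that form defines a Lipschitz solution on $[0,1)$, which extends to $t=1$. $\square$

PROOF OF THEOREM 2.1. We first construct arcs which end at the origin, and then reverse time. With the notation of Lemma 5.1, define

$$F(\alpha(1,p))=\tfrac{\alpha}{2}(1,Tp)\qquad(0\le\alpha\le1,\ p\in E).$$

The domain of $F$ is a finite union of rational polytopes, and $F$ is linear on each of them.

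The arc $q$ consists of a clock $(y_0,z_0)$, two registers $a,b\in\mathbb R^{2e+4}$, and pairs $(y_i,z_i)$ for $1\le i\le e$. We require all components of $\dot q$ to be integers in $[-9,9]$, and we impose the following conditions.

**(C1)** The pair $(y_0,z_0)$ satisfies (5.2) with $h=1-t$ and $M=3$.

**(C2)** $a(0)=b(0)=(1,p)$ for some $p\in Q_0$.

**(C3)** For almost every $t$, one of two alternatives holds. The first is

$$z_0\ge0,\quad a\in\operatorname{dom}F,\quad\dot a=0,\quad\dot b_l\in\{-4,0,4\},\quad\dot b_l=4\operatorname{sign}(F(a)_l-b_l)\ \text{ if }F(a)_l\ne b_l,$$

for all coordinates $l$. The second is the same with $z_0\le0$ and with $a$ and $b$ interchanged.

**(C4)** For $1\le i\le e$, the pair $(y_i,z_i)$ satisfies (5.2) with $M=5$, where $h$ is the $i$-th marked coordinate of $a$.

For each fixed value of $\dot q$, the pointwise conditions define a finite union of closed rational polyhedra in $(t,q)$. The initial conditions are finitely many affine inequalities $\ell(q(0))\le0$. Since $\dot q$ is bounded, each is equivalent to $\ell(q(t))\le Ct$ almost everywhere, for a large integer $C$. So all the conditions have the form required of a polyhedral system.

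We now determine the solutions. Put $I_j=[1-2^{-j},1-2^{-j-1}]$. By Lemma 5.2 the clock is unique, and a direct calculation shows that $(-1)^jz_0>0$ in the interior of $I_j$. Hence $a$ is constant on $I_j$ for even $j$, and $b$ is constant on $I_j$ for odd $j$.

We show by induction that the constant register on $I_j$ equals

$$\hat p_j=2^{-j}(1,T^jp),$$

and that the other register starts from $\hat p_{j-1}$, where $\hat p_{-1}=\hat p_0$. For $j=0$ this is (C2). If it holds for $j$, then (C3) forces $T^jp\in E$. Each coordinate of the other register moves with speed $4$ toward the corresponding coordinate of $F(\hat p_j)=\hat p_{j+1}$, and stays there once it arrives. The distance is at most $2^{1-j}=4|I_j|$, so it arrives by the end of $I_j$. This completes the induction.

Thus (C1)–(C3) have a solution with given $p$ exactly when the orbit of $p$ stays in $E$. The solution is then unique, and it satisfies $a(1)=b(1)=0$.

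If a marked coordinate of $T^jp$ is eventually zero, the corresponding coordinate of $a$ vanishes near $t=1$. Then (C4) has no solution, by Lemma 5.2. Otherwise $p=p(\beta)$ for some $\beta\in P$. In this case the marked coordinates of $a$ are positive on $[0,1)$ and have Lipschitz constant at most $4$, so (C4) has exactly one solution. The formula in Lemma 5.2 shows that all its velocities are integers in $[-9,9]$, and that $q(1)=0$. We have obtained a bijection from $P$ onto the set of solutions.

To prove continuity, let $\beta^{(n)}\to\beta$ in $P$, and let $q^{(n)}$ be the corresponding solutions. Since $T$ is continuous on $E$, we have $T^jp(\beta^{(n)})\to T^jp(\beta)$ for each $j$. So on any interval $[0,1-\varepsilon]$ the marked coordinates of $a$ have a positive lower bound independent of $n$. On this interval the $\dot q^{(n)}$ are therefore bounded step functions with a bounded number of jumps.

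It follows that $(\dot q^{(n)})$ is relatively compact in $L^1[0,1]$. The constraints are closed, so every $W^{1,1}$ limit of a subsequence of $(q^{(n)})$ is a solution with $p=p(\beta)$. By uniqueness, the whole sequence converges to that solution.

Finally, put $q_\beta(t)=q(1-t)$. These arcs start at the origin, and they are exactly the trajectories of the time-reversed polyhedral system. The register $a$ of $q_\beta(1)$ is $(1,p(\beta))$, so Lemma 5.1 supplies the affine map $\pi$. $\square$

We end with the smallest instance of the mechanism in Lemma 2.3.

**EXAMPLE 5.3.** Let the leader have no effective control and the cost $\dot\zeta(1)$. Let the follower's problem be

$$\begin{array}{ll}\text{Minimize:}&\int_0^1\big((\omega-\zeta)^2+(\omega+\rho+\xi+t-1)^2\big)\,dt\\ \text{subject to:}&\ddot\zeta=\mu,\quad\zeta(0)=\dot\zeta(0)=0,\quad|\mu|\le4,\quad\omega,\rho\in[0,1].\end{array}$$

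As in (2.2), the optimal arcs are the feasible arcs with $0\le\zeta\le(1-t-\xi)^+$. Hence $V(0)=-1$, attained by $\zeta=t^2(1-t)$, while $V(\xi)=0$ for every $\xi>0$. In Theorem 3.1(i), this jump is what allows a convex follower to impose an exact nonconvex constraint on the player above him.

## References

Asarin, E. and Maler, O. (1998). Achilles and the Tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.*, **57**, 389–398.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York.

Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

Bondar, D. I. and Pechen, A. N. (2020). Uncomputability and complexity of quantum control, *Sci. Rep.*, **10**, 1195.

Bournez, O. (1999). Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy, *Theoret. Comput. Sci.*, **210**, 21–71.

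Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.*, **138**, 67–100.

Foreman, M., Rudolph, D. J. and Weiss, B. (2011). The conjugacy problem in ergodic theory, *Ann. of Math.*, **173**, 1529–1586.

Harel, D. (1986). Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *J. ACM*, **33**, 224–248.

Jech, T. (2003). *Set Theory*, 3rd ed., Springer, Berlin.

Jeroslow, R. G. (1985). The polynomial hierarchy and a simple model for competitive analysis, *Math. Programming*, **32**, 146–164.

Koiran, P., Cosnard, M. and Garzon, M. (1994). Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.*, **132**, 113–128.

Mehlitz, P. and Wachsmuth, G. (2020). Bilevel optimal control: existence results and stationarity conditions, in *Bilevel Optimization: Advances and Next Challenges*, Springer; arXiv:1906.08026.

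Moore, C. (1990). Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.*, **64**, 2354–2357.

Moschovakis, Y. N. (2009). *Descriptive Set Theory*, 2nd ed., American Mathematical Society, Providence.

Shao, Y.-H. (1999). On optimality conditions for trilevel dynamic optimization problems, *Bull. Inform. Cybernet.*, **31**, No. 2, 117–136.

Sugishita, N. and Carvalho, M. (2026). Decision problems in multilevel linear programming, arXiv:2605.04929.

Vinter, R. B. (1993). Convex duality and nonlinear optimal control, *SIAM J. Control Optim.*, **31**, 518–538.

Ye, J. J. (1995). Necessary conditions for bilevel dynamic optimization problems, *SIAM J. Control Optim.*, **33**, 1208–1223.

Ye, J. J. (1997). Optimal strategies for bilevel dynamic problems, *SIAM J. Control Optim.*, **35**, 512–531.
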